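\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\Bt{{\bf t}}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\cB{{\cal B}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Polynomial mixing on every fiber for tests of main effect models
for $2^{p-q}$ fractional factorial designs with fixed $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional tests for count data from designed experiments can be carried
out by running a Markov chain on the fiber of the sufficient statistic.
A Markov basis makes the chain connected, but does not tell us how long to
run it. We bound the running time for the main effect models of all regular
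two-level $2^{p-q}$ designs with a fixed number $q$ of defining relations.
Whenever the moves of degree at most $d$ $(\geq 2)$ form a Markov basis, the
chain that resamples $d$ of the $n$ observed events at each step has
relaxation time at most $n^{C}$ on every fiber, where $C$ depends only on $q$.
The bound is independent of the number of factors and of the margins. It
extends to unions of parallel fractions and to models with a fixed number of
interaction effects. For the half fraction of resolution $p\geq4$ and $d=2$,
the worst relaxation time is exactly $n(n-1)/2$. We also show that $C$ must
grow at least linearly in $q$, even among designs that have a Markov basis of
degree two.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Diaconis and Sturmfels (\cite{DS}) showed that generators of a toric ideal
give a connected Markov chain on every conditional sample space, or
{\it fiber}, of a log-linear model. Such a set of moves is called a
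{\it Markov basis}. To obtain a conditional test from this method, we need to
know both a Markov basis and the rate of convergence of the chain. Much more
is known about the former than about the latter.

For designed experiments with count responses, the method was developed by
Aoki and Takemura (\cite{AT}). Aoki (\cite{Aoki}) described the minimal Markov
bases for the main effect model of the $2^{p-1}$ design of resolution $p$,
which consist of moves of degree two, and proposed $1/4$- and $1/8$-fractions,
interaction effects and more general designs as the next problems. Aoki, Hibi
and Ohsugi (\cite{AHO}) related regular designs to cut ideals and showed that
degree two suffices for designs with at most two defining relations. See also
Engstr\"om (\cite{Engstrom}) and Ohsugi (\cite{Ohsugi}) for the cut ideals in
question. In phylogenetics, Micha{\l}ek and Ventura (\cite{MV}) bounded the
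degree of Markov bases of group-based models in terms of the group alone. For
the group $\mathbb{Z}_2^q$, their theorem essentially contains a degree bound
for $2^{p-q}$ designs in terms of $q$. None of these results gives a rate of
convergence.

Rates of convergence for a fixed model matrix were studied by Windisch
(\cite{Windisch}) and by Stanley and Windisch (\cite{SW}). For fractional
factorial designs, however, the model matrix is not fixed. As the number $p$ of
factors grows with $q$ fixed, both the number of runs and the size of a Markov
basis grow exponentially. The closest earlier result known to us is due to Fu,
Qin and Wang (\cite{FQW}). Using a reduction to three rows by Caputo
(\cite{Caputo}), they obtained the sharp spectral gap for binary matrices with
prescribed row and column sums.

In this paper, we show that for fixed $q$ connectivity implies polynomial
mixing, uniformly in the design and in the data. If the moves of degree at most
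$d$ $(\geq2)$ form a Markov basis, then resampling $d$ of the $n$ observed
events at a time gives a chain with relaxation time at most $n^{C(q)}$ on every
fiber. No positivity or balance of the margins is assumed. The theorem covers
all regular two-level $1/4$- and $1/8$-fractions, unions of parallel fractions,
and any fixed number of interaction effects. For the half fraction of
resolution $p$ and $d=2$, we determine the worst relaxation time exactly. This
step follows the route of \cite{Caputo} and \cite{FQW}, with a different
three-row inequality. No such inequality can hold for regular designs in
general, because we find designs with Markov bases of degree two for which the
exponent grows linearly in $q$. The main part of the proof shows that, for
fixed $q$, the joint distribution of the parities appearing in the defining
relations has no bottleneck of more than polynomial depth.

Section \ref{sec:mcmc} describes the designs, the conditional distribution and
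the chain. In Section \ref{sec:main}, we state and prove the results and give
examples of slow convergence. Section \ref{sec:discussion} discusses their
scope.

\section{Markov chain Monte Carlo method for two-level fractional factorial
designs}
\label{sec:mcmc}
We code the two levels as $0$ and $1$, so that a design with $p$ factors is a
set $\cD\subset\{0,1\}^p$. Independent Poisson counts
$\By=\{y(\Bx)\}_{\Bx\in\cD}$ are observed. Under the {\it main effect model},
their means satisfy $\log\mu(\Bx)=\beta_0+\beta_1x_1+\cdots+\beta_px_p$. The
sufficient statistic consists of the total $n=\sum_{\Bx}y(\Bx)$ and the margins
$t_j=\sum_{\Bx}x_jy(\Bx)$. The fiber $\cF(n,\Bt)$ is the set of nonnegative
integer vectors $\By$ with these values, and conditional tests are based on
the distribution
\begin{equation}
\pi(\By)\ \propto\ \prod_{\Bx\in\cD}\frac{1}{y(\Bx)!},
\qquad \By\in\cF(n,\Bt).
\label{eqn:pi}
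\end{equation}
We consider only nonempty fibers with $n\geq2$, since those with $n\leq1$ have
one element. A {\it move} is an integer vector whose addition does not change
$(n,\Bt)$, and its {\it degree} is the sum of its positive entries. We write
$\cB_d$ for the set of all moves of degree at most $d$. A set of moves is a
Markov basis if it connects every fiber.

Our results hold for the following designs.

\begin{definition}
A design $\cD$ is a {\it parity design with $m$ classes} if the factors are
partitioned into classes $A_1,\ldots,A_m$ and, for some
$\cC\subset\{0,1\}^m$,
\[
\cD=\Bigl\{\Bx\in\{0,1\}^p\ \Big|\
\Bigl(\sum_{j\in A_1}x_j,\ldots,\sum_{j\in A_m}x_j\Bigr)\bmod 2\ \in\cC\Bigr\}.
\]
\end{definition}

\begin{example}
\label{ex:regular}
A regular $2^{p-q}$ design is obtained by prescribing $\Gamma\Bx\bmod2$, where
$\Gamma$ is a binary $q\times p$ matrix of rank $q$. Putting factors with equal
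columns of $\Gamma$ in the same class, we see that it is a parity design with
$m\leq2^q$. The same holds for a {\it union of parallel fractions}, in which
$\Gamma\Bx\bmod2$ ranges over any given set. The half fraction of resolution
$p$ has $m=1$.

The interaction effect of a set $I$ of factors is the main effect of an
additional factor $\sum_{j\in I}x_j\bmod 2$ (\cite{AT}, \cite{AHO}). Hence
adding $r$ interaction effects amounts to replacing $(p,q)$ by $(p+r,q+r)$.
\end{example}

It is convenient to list the $n$ events one by one. Let $\Omega$ be the set of
$n\times p$ binary matrices with all rows in $\cD$ and with column sums
$t_1,\ldots,t_p$. Each $\By\in\cF(n,\Bt)$ is the frequency vector of the rows
of $n!/\prod_{\Bx}y(\Bx)!$ such matrices. Therefore the uniform distribution on
$\Omega$ induces (\ref{eqn:pi}).

\begin{definition}
One step of the {\it $d$-row sampler} chooses a set $S$ of $\min(d,n)$ rows
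uniformly, and replaces the current matrix by a uniformly chosen element of
$\Omega$ that agrees with it outside $S$.
\end{definition}

This rule commutes with permutations of the rows, so the frequency vectors form
a Markov chain on the fiber, reversible with respect to $\pi$. Its possible
transitions are exactly those given by $\cB_d$. The moves need not be computed
or stored. Indeed, the new rows can be drawn column by column by dynamic
programming, where the state is the $d\times m$ array of partial parities. For
fixed $m$ and $d$, this takes $O(p)$ arithmetic operations.

\begin{example}
For the half fraction of resolution $p$, the $2$-row sampler chooses two rows
and finds the columns in which they differ. It then exchanges the entries of
the two rows in a uniformly chosen even subset of these columns.
\end{example}

Norms and variances are taken with respect to the uniform distribution. Let
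$E_S$ be the conditional expectation given the rows outside $S$, and put
\[
\cE_d(f)=\binom{n}{\min(d,n)}^{-1}\sum_{|S|=\min(d,n)}\|f-E_Sf\|^2 .
\]
Then $\cE_d(f)=\frac12E(f(X)-f(X'))^2$, where $(X,X')$ is one step of the
stationary sampler. Moreover, $\cE_d(f)\leq\|f\|^2$, and $\cE_d(f)$ is
nondecreasing in $d$. Functions on the fiber correspond to {\it symmetric}
functions on $\Omega$, i.e., those invariant under row permutations. The
{\it relaxation time} $\tau_d$ is the least nonnegative constant such that
\[
\Var f\leq\tau_d\,\cE_d(f)\quad\mbox{for all symmetric } f.
\]
On a fiber with more than one element, it is the reciprocal of the spectral
gap. The sampler is an average of orthogonal projections, so its eigenvalues
are nonnegative. Since $\pi(\By)\geq2^{-np}$, the chain started from any state
is within $\varepsilon$ of $\pi$ in total variation after
$\lceil\tau_d\,(np\log2+\log\varepsilon^{-1})\rceil$ steps. See Chapter 12 of
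\cite{LPW}.

\section{Relaxation time for the main effect models of $2^{p-q}$ fractional
factorial designs}
\label{sec:main}

\subsection{Main result}

\begin{theorem}
\label{thm:main}
For each $m$, there exist constants $d_0$ and $C$ such that the following hold
for the main effect model of every parity design with at most $m$ classes.
\begin{enumerate}
\item[(i)] $\cB_{d_0}$ is a Markov basis.
\item[(ii)] If $d\geq2$ and $\cB_d$ is a Markov basis, then $\tau_d\leq n^C$ on
every fiber.
\end{enumerate}
\end{theorem}

For regular designs, (i) is essentially known from \cite{MV}, and the new
assertion is (ii). Our proof does not use \cite{MV}. By Example
\ref{ex:regular}, we have the following consequence.

\begin{corollary}
Consider a regular $2^{p-q}$ design, or a union of parallel $2^{p-q}$
fractions, and the model with all main effects and $r$ interaction effects.
There exist $d$ and $C$, depending only on $q+r$, such that for any data the
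$d$-row sampler is within $\varepsilon$ of the conditional distribution after
$\lceil n^C(np\log2+\log\varepsilon^{-1})\rceil$ steps.
\end{corollary}

For the main effect models of regular $1/4$-fractions, we can take $d=2$ by
\cite{AHO}. For the design treated in \cite{Aoki}, we have an exact result.

\begin{theorem}
\label{thm:half}
For the main effect model of the $2^{p-1}$ design of resolution $p$, we have
$\tau_2\leq\binom n2$ on every fiber. For all $p\geq4$ and $n\geq2$, equality
holds for some fiber.
\end{theorem}

The restriction on the number of defining relations cannot be removed.

\begin{theorem}
\label{thm:slow}
For each $b\geq2$, there is a regular design with $p=8b$ and $q=3b-1$ whose
main effect model has the following properties. The set $\cB_2$ is a Markov
basis. For each $n\geq366$ divisible by $3$, there is a fiber with total $n$ on
which, for $2\leq d\leq n$, every $\pi$-reversible chain using only moves in
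$\cB_d$ has spectral gap at most
\[
2\binom nd\Bigl(\frac dn\Bigr)^{b}.
\]
\end{theorem}

Taking $d=2$ and letting $n\to\infty$, we see that the exponent in Theorem
\ref{thm:main}(ii) is at least $(q-5)/3$ for these designs.

To prove the theorems, we condition on parities. For $X\in\Omega$, let $Z$ be
the $n\times m$ matrix that records the parity of each row on each class. The
{\it histogram} $h$ of $X$ records how many rows of $Z$ equal each element of
$\cC$. We write $\pi(h)$ for its probability. A value of $Z$ or $h$ is
{\it feasible} if it has positive probability.

For a set $B$ of columns and $z\in\{0,1\}^n$, let $\Omega_B(z)$ be the set of
binary matrices with $n$ rows, column set $B$, column sums $t_j$ and row
parities $z$. Its size depends only on the number $w=|z|$ of ones in $z$, and
we denote it by $N_B(w)$. We also put
\[
W_B=\{w\ |\ N_B(w)>0\},\qquad T_B=\sum_{j\in B}\min(t_j,n-t_j).
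\]
Every $w\in W_B$ satisfies $w\equiv\sum_{j\in B}t_j\pmod2$. Given $Z$, the
classes are independent, and the part of $X$ in a class $A$ is uniform on
$\Omega_A(z)$, where $z$ is the corresponding column of $Z$.

Section \ref{subsec:one} treats the chain for fixed $Z$. Sections
\ref{subsec:count} and \ref{subsec:hist} treat the distribution of $h$, and
Section \ref{subsec:proof} combines the two.

\subsection{Matrices with prescribed row parities}
\label{subsec:one}

\begin{lemma}
\label{lem:gap}
For the uniform distribution on any nonempty $\Omega_B(z)$, every function $f$
satisfies $\Var f\leq\sum_{|S|=2}\|f-E_Sf\|^2$.
\end{lemma}

\begin{proof}
The case $n=2$ is trivial. Consider $n=3$. We delete the constant columns and
complement those with sum $2$, which only changes the prescribed parities. Each
of the $\ell$ remaining columns then contains a single one, and we may assume
$\ell\geq1$. A matrix is now an ordered partition $(R_1,R_2,R_3)$ of the
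columns in which each $|R_i|$ has a prescribed parity.

Let $f_i$ be a function of $R_i$, defined to be zero at sets that do not occur
as $R_i$ in $\Omega_B(z)$. Write $\sum_X$ for the sum over $\Omega_B(z)$, and
$E_0$ for the average over all $3^\ell$ ordered partitions. If two parts have
the correct parities, so does the third. Moreover, if $R$ occurs as $R_i$, then
at least half of the partitions with $R_i=R$ belong to $\Omega_B(z)$. Hence
\[
\sum_Xf_if_{i'}=3^\ell E_0f_if_{i'}\quad(i\neq i'),\qquad
\sum_Xf_i^2\geq\frac{3^\ell}2E_0f_i^2 ,
\]
and therefore, summing over ordered pairs,
\begin{equation}
Q:=\sum_X\Bigl(\sum_{i\neq i'}f_if_{i'}-\sum_if_i^2\Bigr)
\leq3^\ell E_0\Bigl(\sum_{i\neq i'}f_if_{i'}-\frac12\sum_if_i^2\Bigr).
\label{eqn:Q}
\end{equation}
Expand each $f_i$ in the basis
$\chi_U(R)=\prod_{j\in U}(3\cdot{\bf 1}(j\in R)-1)/\sqrt2$, which is
orthonormal for $E_0$. For $i\neq i'$, the value of
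$E_0\chi_U(R_i)\chi_V(R_{i'})$ is $\rho=(-1/2)^{|U|}$ if $U=V$, and is zero
otherwise. Thus the last expectation in (\ref{eqn:Q}) is a direct sum of forms
in three variables, one for each $U$, with eigenvalues $2\rho-\frac12$,
$-\rho-\frac12$ and $-\rho-\frac12$. Only one of all these numbers is positive,
namely the first one for $U=\emptyset$.

It follows that $Q$ has at most one positive eigenvalue with respect to the
inner product $\sum_X\sum_if_ig_i$. The triple $(1,1,1)$ is an eigenvector with
eigenvalue $1$. Hence $Q\leq0$ when all the $f_i$ have mean zero, that is,
$\|f_1+f_2+f_3\|^2\leq2\sum_i\|f_i\|^2$. For $f$ of mean zero, take
$f_i=E(f\,|\,R_i)$. Then
\[
\sum_i\|f_i\|^2=E\bigl(f\,(f_1+f_2+f_3)\bigr)
\leq\|f\|\Bigl(2\sum_i\|f_i\|^2\Bigr)^{1/2}.
\]
Thus $\sum_i\|f_i\|^2\leq2\|f\|^2$, and so $\sum_i\|f-f_i\|^2\geq\|f\|^2$. This
proves the lemma for $n=3$.

For general $n$, we use the argument of \cite{Caputo}. Put
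$H=\sum_{|S|=2}(1-E_S)$, and for a set $I$ of three rows let $H_I$ be the same
sum restricted to $S\subset I$. Applying the case $n=3$ conditionally on the
other rows, we see that $H_I^2-H_I$ is positive semidefinite. For disjoint $S$
and $S'$, the projections $E_S$ and $E_{S'}$ commute, since each update
preserves the column sums of its own two rows. Therefore
\[
H^2-H=\sum_I(H_I^2-H_I)+\sum_{S\cap S'=\emptyset}(1-E_S)(1-E_{S'})
\]
is positive semidefinite, and every nonzero eigenvalue of $H$ is at least $1$.

It remains to show that the kernel of $H$ consists of the constants, i.e., that
changes of two rows connect $\Omega_B(z)$. Append $z$ as an additional column.
All rows then have even sum, so they are runs of a half fraction of maximal
resolution. For this design, $\cB_2$ is a Markov basis (Theorem 1 of
\cite{Aoki}; see also \cite{AHO}, \cite{Engstrom}). In each move, the two new
rows can be ordered so that the appended column remains $z$. Thus any matrix
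can be transformed into any other up to a row permutation that preserves $z$.
Such a permutation is a product of transpositions of rows of equal parity,
which are themselves changes of two rows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Recoding one factor if necessary, assume that the runs have even sum. The upper
bound is Lemma \ref{lem:gap} with $z=0$. For $\Bt=(1,1,1,1,0,\ldots,0)$, the
fiber has four elements. Their nonzero rows, restricted to the first four
columns, are
\[
(1100)(0011),\quad(1010)(0101),\quad(1001)(0110),\quad(1111).
\]
If the two chosen rows contain all four ones, the next state is uniform on
these four elements. Otherwise the state does not change. Hence the function
with values $1,-1,0,0$ is an eigenfunction with eigenvalue $1-\binom n2^{-1}$.
\end{proof}

Lemma \ref{lem:gap} reduces the general problem to functions of the histogram.
This is a decomposition argument in the spirit of \cite{JSTV}.

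\begin{lemma}
\label{lem:reduce}
Let $d\geq2$. If $\Var F\leq\kappa\,\cE_d(F)$ for every function $F$ of the
histogram, then $\tau_d\leq2\kappa+(2\kappa+1)mn^2$.
\end{lemma}

\begin{proof}
For symmetric $f$, the function $F=E(f\,|\,Z)$ depends only on the histogram.
Let $E_{A,S}$ be the conditional expectation given $Z$ and all entries outside
$S\times A$. Since this conditions on more than $E_S$ does,
$\|f-E_{A,S}f\|\leq\|f-E_Sf\|$. The classes are independent given $Z$, so the
Efron--Stein inequality and Lemma \ref{lem:gap} give
\[
\|f-F\|^2\leq\sum_A\sum_{|S|=2}\|f-E_{A,S}f\|^2\leq mn^2\cE_d(f).
\]
The lemma follows from $\Var f=\|f-F\|^2+\Var F$ and
$\cE_d(F)\leq2\cE_d(f)+2\|f-F\|^2$.
\end{proof}

\subsection{The number of matrices with prescribed row parities}
\label{subsec:count}
We need three estimates, all of them uniform in the number of columns.

\begin{lemma}
\label{lem:flip}
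Let $z$ and $z'$ differ in exactly two rows $i$ and $i'$.
\begin{enumerate}
\item[(i)] If $\Omega_B(z')\neq\emptyset$, then every $X\in\Omega_B(z)$ can be
changed into an element of $\Omega_B(z')$ by altering the rows $i,i'$ and at
most one other row. Moreover, $|\Omega_B(z)|\leq n|\Omega_B(z')|$.
\item[(ii)] If $T_B\geq Kn$ with $K\geq2$, then
$|\Omega_B(z)|\leq(1+\delta)|\Omega_B(z')|$, where $\delta=2/(K(K-1))$. In
particular, $W_B$ then contains every $w$ of the correct parity with
$0\leq w\leq n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z_i\neq z_{i'}$, exchanging the two rows is a bijection from $\Omega_B(z)$
to $\Omega_B(z')$. Assume $z_i=z_{i'}$, and call $X$ {\it flexible} if its rows
$i$ and $i'$ are different. Exchanging their entries in the first column in
which they differ maps the flexible elements of $\Omega_B(z)$ injectively into
$\Omega_B(z')$.

Suppose that both rows of $X\in\Omega_B(z)$ equal $e$, and let $k_l$ be the
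Hamming distance from row $l$ to $e$. If $k_l\geq2$, we can choose two columns
in which row $l$ differs from $e$ and exchange the entries of the rows $i$ and
$l$ there. The result is a flexible element of $\Omega_B(z)$. From the result
and $l$, we recover the two columns and $X$. Thus each flexible matrix arises
in at most $n-2$ ways.

For (i), it suffices to show that some $k_l$ is at least $2$. Otherwise
$\sum_lk_l$ equals the number of rows whose parity differs from that of $e$.
This sum is determined by $e$ and the column sums. But a matrix in
$\Omega_B(z')$ has two more rows whose parity differs from that of $e$, and
each of them contributes at least one to the sum. This is a contradiction.

For (ii), note that $\sum_lk_l\geq T_B\geq Kn$. By convexity, the number of
available exchanges is $\sum_l\binom{k_l}2\geq n/\delta$. Hence the number of
nonflexible elements is at most $\delta$ times the number of flexible ones.
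\end{proof}

Put $\psi(x)=x\log x$, with $\psi(0)=0$. On $[0,n]$, a bounded change of $x$
changes $\psi(x)$ by $O(\log n)$.

\begin{lemma}
\label{lem:newton}
The set $W_B$ is an arithmetic progression with difference $2$. Let $L$ be an
integer with $\max W_B\leq L\leq n$. Then there is a concave function $g$ on
the interval spanned by $W_B$, with slopes $O(\log n)$, such that
\begin{equation}
G_B(w)=g(w)+\tfrac12\psi(w)+\psi(n-w)-\tfrac12\psi(L-w)
\label{eqn:G}
\end{equation}
satisfies $\log N_B(w)=G_B(w)+O(\log n)$ for $w\in W_B$. The implied constants
are absolute.
\end{lemma}

\begin{proof}
We use the following case of the composition theorem of Szeg\H{o}
(\cite{Szego}). If $\sum_k\binom nk\lambda_ku^k$ and
$\sum_k\binom nk\lambda_k'u^k$ have degree $n$ and all their zeros on the unit
circle, then so does $\sum_k\binom nk\lambda_k\lambda_k'u^k$.

For an exchangeable random vector $\xi\in\{0,1\}^n$, we have
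\[
E\,(1-u)^{|\xi|}(1+u)^{n-|\xi|}=E\prod_i\bigl(1+(-1)^{\xi_i}u\bigr)
=\sum_k\binom nk\lambda_ku^k,
\]
where $\lambda_k=E(-1)^{\xi_1+\cdots+\xi_k}$. When independent vectors are
added modulo $2$, the coefficients $\lambda_k$ multiply. For a uniform column
with sum $t_j$, the polynomial is $(1-u)^{t_j}(1+u)^{n-t_j}$. Hence, for the
sum of independent uniform columns $j\in B$, all zeros lie on the unit circle.

Put $P(x)=\sum_w\binom nwN_B(w)x^w$. All its exponents have the same parity
$e\in\{0,1\}$, so $P(-1)\neq0$. The substitution $x=(1-u)/(1+u)$ now shows that
all zeros of $P$ lie on the imaginary axis. Thus $P(x)=x^e\widetilde P(x^2)$,
where $\widetilde P$ has only real nonpositive zeros. The nonzero coefficients
of $\widetilde P$ are therefore consecutive, which is the first assertion.

The degree of $\widetilde P$ is at most $\lfloor(L-e)/2\rfloor$. By Newton's
inequalities,
\[
\log\left(\binom nwN_B(w)\,\Bigl\lfloor\frac w2\Bigr\rfloor!\,
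\Bigl\lfloor\frac{L-w}2\Bigr\rfloor!\right)
\]
is concave on $W_B$. Let $g$ be its piecewise linear interpolation plus a
suitable constant. The formula $\log k!=\psi(k)-k+O(\log n)$ for
$0\leq k\leq n$ gives the stated approximation. The bound on the slopes follows
from this approximation and Lemma \ref{lem:flip}(i).
\end{proof}

Let $w_B$ denote the number of rows that have odd parity on $B$. The next lemma
says that the ones in a small part of a class mostly lie in different rows,
whatever parities are prescribed for the class.

\begin{lemma}
\label{lem:spread}
Suppose that $t_j\leq n/2$ for all $j\in A$, and put $n_A=\min(T_A,n)$ and
$\epsilon_A=4^{-\lfloor n_A/8\rfloor}$. Let $B\subset A$ satisfy
$16\leq T_B\leq n_A/16$. For the uniform distribution on any nonempty
$\Omega_A(z)$,
\[
\Pr\bigl(w_B<\tfrac34T_B\bigr)\leq2^{15}(T_B/n_A)^2+129\,\epsilon_A .
\]
\end{lemma}

\begin{proof}
Let $U$ be the number of nonzero rows. Consider a matrix with $U=u$, where
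$u+1\leq n_A/4$. The rows with at least three ones contain at least
$T_A-2u\geq T_A/2$ ones. Hence there are at least $T_A/2$ ways to choose two
ones in one such row, and at least $n/2$ ways to move them to a zero row. The
result lies in $\Omega_A(z)$ and has $U=u+1$. Each result arises in at most
$(u+1)^2\leq T_An/16$ ways. Therefore $\Pr(U=u)\leq\frac14\Pr(U=u+1)$.
Iterating $\lfloor n_A/8\rfloor$ times, we see that the event
${\cal U}=\{U\geq n_A/8\}$ has probability at least $1-\epsilon_A$.

On ${\cal U}$, for each row $i$ there are at least $n_A/16$ rows $i'$ that are
zero on $B$ and differ from row $i$ on $A\setminus B$. Indeed, if row $i$ is
zero on $A\setminus B$, there are at least $U-T_B$ such rows. If it has a one
in some column of $A\setminus B$, then at least $n/2-T_B$ rows are zero both in
that column and on $B$.

Let $\Delta$ be $T_B$ minus the number of rows that are nonzero on $B$. At
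least $\Delta$ of the ones in $B$ share their row with another one in $B$.
Choose such a one, in position $(i,j)$, and a row $i'$ as above. Exchange the
entries of the rows $i$ and $i'$ in column $j$ and in the first column of
$A\setminus B$ in which they differ. The result lies in $\Omega_A(z)$, and
$\Delta$ decreases by one. The operation can be undone from the result and the
pair $(i,i')$. There are at most $T_B^2$ such pairs, since both rows are now
nonzero on $B$. With $\alpha=16T_B^2/n_A\leq T_B$, we obtain
\[
k\Pr(\Delta=k,\ {\cal U})\leq\alpha\Pr(\Delta=k-1),\qquad k\geq1 .
\]
Summation gives $E\Delta\leq\alpha+\epsilon_AT_B$ and
\[
E\bigl(\Delta(\Delta-1){\bf 1}_{\cal U}\bigr)\leq\alpha E\Delta
\leq\alpha^2+\epsilon_AT_B^2 .
\]
At least $T_B-2\Delta$ rows contain exactly one of the ones in $B$. Thus
$w_B<\frac34T_B$ implies $\Delta>T_B/8\geq2$, and hence
$\Delta(\Delta-1)\geq T_B^2/128$. Markov's inequality completes the proof.
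\end{proof}

\subsection{Structure of the distribution of the histogram}
\label{subsec:hist}
From now on, implied constants depend only on $m$. Lemma \ref{lem:newton} with
$L=n$ expresses $\log N_A$ as a concave function plus the convex term
$\frac12(\psi(w)+\psi(n-w))$. When there are more than two classes, these
convex terms together may outweigh the concavity of the logarithm of the
multinomial coefficient. We overcome this by dividing each class into a bounded
number of {\it blocks}. A block with few ones will lie in a range where $G_B$
is concave. Blocks with many ones will have almost uncorrelated parities, so
that their convex terms act in almost orthogonal directions.

Exchanging the two levels of a factor only translates $\cC$. In this
subsection, we therefore assume $t_j\leq n/2$ for all $j$, and we ignore the
columns with $t_j=0$. Given a division into blocks, each row has a pattern
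$c=(c_B)$ of parities on the blocks. The {\it block histogram} $a=(a_c)$
records the number of rows with each pattern. It determines $h$. We write
\[
w_B(a)=\sum_{c:\,c_B=1}a_c,\qquad\sigma_B(c)=(-1)^{c_B},\qquad
\langle\varphi\rangle=\frac1n\sum_ca_c\varphi(c),
\]
and put $\gamma=1/(6m)$.

\begin{lemma}
\label{lem:blocks}
There is $n_0$, depending only on $m$, with the following property. For each
fiber with $n\geq n_0$, the classes can be divided into $O(1)$ blocks of three
kinds: single columns, {\rm thin} blocks, which satisfy $T_B\leq n/2$, and at
most $3m$ {\rm dense} blocks. Conditionally on any feasible $Z$, the following
hold together with probability at least $1/2$:
\begin{equation}
\begin{array}{ll}
w_B(a)\geq\frac34T_B & \mbox{for all thin } B,\\[2pt]
|\langle\sigma_B\rangle|\leq\gamma,\quad
|\langle\sigma_B\sigma_{B'}\rangle|\leq\gamma &
\mbox{for all distinct dense } B,B'.
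\end{array}
\label{eqn:good}
\end{equation}
\end{lemma}

\begin{proof}
Choose $K\geq2$ so that $\delta=2/(K(K-1))\leq\gamma^2/12$, and put $K'=3K+1$.
Next choose $0<\eta\leq1/32$, and then $n_1$, so that
\[
(K'/\eta+1)\bigl(2^{17}\eta^2+129\cdot4^{-\lfloor n_1/8\rfloor}\bigr)
\leq\frac1{4m}.
\]

First consider a class with $T_A<K'n$, so that $T_A\leq K'n_A$. If $n_A<n_1$,
it has at most $K'n_1$ columns, and we divide it into single columns.
Otherwise, each column with $t_j\geq\eta n_A$ forms its own block. We collect
the remaining columns greedily into groups with totals in
$[\eta n_A,2\eta n_A)$, and possibly one last group with a smaller total. This
gives at most $K'/\eta+1$ sets in all. A group with total at least $16$ is a
thin block, and any other group is divided into its at most $15$ columns. By
Lemma \ref{lem:spread}, the first line of (\ref{eqn:good}) fails in this class
with probability at most $1/(4m)$. Over all classes, it fails with probability
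at most $1/4$.

Next consider a class with $T_A\geq K'n$. Since $t_j\leq n/2$, it can be
divided into three blocks with $T_B\geq Kn$, which we call dense. Given $Z$,
any two of their three vectors of row parities determine the third. By Lemma
\ref{lem:flip}(ii), all $4^{n-1}$ pairs of vectors with the correct total
parities occur, and their probabilities differ by a factor of at most
$(1+\delta)^{3n/2}$. Hence each pair has probability at most
$4e^{3\delta n/2}4^{-n}$, and each single vector has probability at most
$2e^{3\delta n/2}2^{-n}$.

Different classes are independent given $Z$. Thus, for any two distinct dense
blocks, the joint distribution of the parity vectors is at most $4e^{3\delta n}$
times the uniform distribution on $\{0,1\}^n\times\{0,1\}^n$. By Hoeffding's
inequality, each of the at most $9m^2$ inequalities in the second line of
(\ref{eqn:good}) fails with probability at most
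$8e^{3\delta n-\gamma^2n/2}\leq8e^{-\gamma^2n/4}$. The sum is at most $1/4$ if
$n_0$ is large enough.
\end{proof}

\begin{lemma}
\label{lem:path}
There are constants $s\in\mathbb{N}$ and $C_1$, depending only on $m$, such
that the following holds for $n\geq n_0$. Any two feasible histograms $h$ and
$h^*$ are joined by a sequence $h=h_0,h_1,\ldots,h_k=h^*$ of distinct feasible
histograms with
\[
\|h_{i+1}-h_i\|_1\leq2s,\qquad
\pi(h_i)\geq n^{-C_1}\min\{\pi(h),\pi(h^*)\}.
\]
\end{lemma}

\begin{proof}
There are $n^{O(1)}$ block histograms. By Lemma \ref{lem:blocks}, we can choose
block histograms $a^0$ and $a^1$ that satisfy (\ref{eqn:good}), determine $h$
and $h^*$ respectively, and have probabilities at least $n^{-O(1)}\pi(h)$ and
$n^{-O(1)}\pi(h^*)$.

Suppose that all patterns occurring in a block histogram $a$ have class
parities in $\cC$. Then its probability is
\begin{equation}
\Pr(a)=\frac1{|\Omega|}\,\frac{n!}{\prod_ca_c!}\prod_BN_B(w_B(a)).
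\label{eqn:pra}
\end{equation}
For a single column $B=\{j\}$, we have $W_B=\{t_j\}$ and $N_B(t_j)=1$. Define
$G_B$ by (\ref{eqn:G}), with $L=T_B$ for thin blocks and $L=n$ for dense
blocks, and put
\[
\Phi(a)=-\sum_c\psi(a_c)+\sum_{B\ {\rm thin\ or\ dense}}G_B(w_B(a)).
\]
Whenever $\Pr(a)>0$, we have $\log\Pr(a)=\Phi(a)+O(\log n)$ up to an additive
term independent of $a$. The function $\Phi$ is defined for all real $a\geq0$
with total $n$ and with each $w_B(a)$ in the interval spanned by $W_B$. On this
convex set, a bounded change of $a$ changes $\Phi$ by $O(\log n)$.

We claim that $\Phi$ is concave on the segment from $a^0$ to $a^1$. The
conditions (\ref{eqn:good}) are linear inequalities, so they hold along the
segment. For a thin block and $\frac34T_B\leq w<T_B\leq n/2$, the second
derivative of $G_B-g$ is
\[
\frac1{2w}+\frac1{n-w}-\frac1{2(T_B-w)}\leq\frac3{2w}-\frac1{2(T_B-w)}\leq0 .
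\]
Hence the thin blocks contribute concave terms. Since the functions $g$ are
concave, it remains to consider
\[
-\sum_c\psi(a_c)+\frac12\sum_{B\ {\rm dense}}
\bigl(\psi(w_B(a))+\psi(n-w_B(a))\bigr).
\]
At an interior point $a$ of the segment, put $\varphi(c)=(a^1_c-a^0_c)/a_c$,
omitting the patterns for which $a^0_c=a^1_c=0$. We have
$w_B(a)=\frac n2(1-\langle\sigma_B\rangle)$, and its derivative along the
segment is $-\frac n2\langle\varphi\sigma_B\rangle$. The second derivative of
the last display is therefore
\begin{equation}
-n\langle\varphi^2\rangle+\frac n2\sum_{B\ {\rm dense}}
\frac{\langle\varphi\sigma_B\rangle^2}{1-\langle\sigma_B\rangle^2}.
\label{eqn:hessian}
\end{equation}
By (\ref{eqn:good}), the Gram matrix $(\langle\sigma_B\sigma_{B'}\rangle)$ of
the dense blocks has largest eigenvalue at most $1+3m\gamma=3/2$. Hence
$\sum_B\langle\varphi\sigma_B\rangle^2\leq\frac32\langle\varphi^2\rangle$. Also
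$1-\langle\sigma_B\rangle^2\geq35/36$. Thus (\ref{eqn:hessian}) is nonpositive,
which proves the claim.

We now follow the segment by lattice points, using a sign-compatible
decomposition as in \cite{Graver}. Consider the lattice of integer vectors
$v=(v_c)$ with $\sum_cv_c=0$ and all $w_B(v)$ even. Prescribing a weak sign for
each $v_c$ and each $w_B(v)$ defines a rational polyhedral cone. By Gordan's
lemma, its lattice points form a finitely generated monoid. The number of
blocks is bounded, so only finitely many such monoids arise for a given $m$.
Choosing a cone that contains $a^1-a^0$, we can write
\[
a^1-a^0=\sum_l\lambda_lv^l
\]
with $O(1)$ positive integers $\lambda_l$ and lattice points $v^l$ of this cone
of size $O(1)$. For $0\leq\theta\leq1$, put
$a^\theta=a^0+\sum_l\lfloor\theta\lambda_l\rfloor v^l$.

Each coordinate of $a^\theta$, and each $w_B(a^\theta)$, lies between its
values at $\theta=0$ and $\theta=1$. Moreover, the parity of $w_B(a^\theta)$ is
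constant. Hence $a^\theta$ is nonnegative, uses only patterns that occur in
$a^0$ or $a^1$, and has $w_B(a^\theta)\in W_B$ by Lemma \ref{lem:newton}. By
(\ref{eqn:pra}), $\Pr(a^\theta)>0$. Since $a^\theta$ is within $O(1)$ of
$(1-\theta)a^0+\theta a^1$, concavity gives
\[
\Phi(a^\theta)\geq\min\{\Phi(a^0),\Phi(a^1)\}-O(\log n).
\]
Therefore $\Pr(a^\theta)\geq n^{-O(1)}\min\{\pi(h),\pi(h^*)\}$, and the same
bound holds for the histogram determined by $a^\theta$. As $\theta$ increases,
$a^\theta$ changes by jumps of size $O(1)$. Removing loops from the resulting
sequence of histograms, we obtain the lemma.
\end{proof}

\subsection{Proof of the main theorem}
\label{subsec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $d_0=\max(2,n_0,2ms)$ and $c_0=(2d_0)^{-md_0}$. We begin with an
observation about fibers with $n\leq d_0$. By Lemmas \ref{lem:flip}(i) and
\ref{lem:newton}, any two positive values of $N_A$ differ by a factor of at
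most $d_0^{d_0/2}$. There are at most $2^{md_0}$ values of $Z$. Consequently,
\begin{equation}
\mbox{if $n\leq d_0$, every feasible $Z$ has probability at least $c_0$.}
\label{eqn:small}
\end{equation}
The same argument applies if the columns of one class are drawn independently
and uniformly with their given sums, and shows that each possible vector of row
parities has probability at least $c_0$. For arbitrary $n$, (\ref{eqn:small})
applies to the resampling of at most $d_0$ rows, since these rows form a
smaller problem for the same design.

\medskip\noindent
{\it Step 1: $\tau_{d_0}\leq n^{O(1)}$.}
If $n\leq d_0$, all rows are resampled and $\tau_{d_0}\leq1$. Assume $n>d_0$.
Let $h$ and $h'$ be feasible with $\|h-h'\|_1\leq2s$, and let $X\in\Omega$ have
histogram $h$. By changing at most $s$ rows of its parity matrix $Z$, we obtain
a matrix $Z'$ with histogram $h'$. It is feasible by symmetry.

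For a class $A$, the corresponding columns $z$ and $z'$ of $Z$ and $Z'$ differ
in an even number of rows. We pass from $z$ to $z'$ by changing two entries at
a time. We first change pairs of unequal entries as long as possible, and then
the remaining entries, which are all equal. The number of ones moves
monotonically from $|z|$ to $|z'|$, so it stays in $W_A$. By Lemma
\ref{lem:flip}(i), each change can be carried out in the columns of $A$ with
the help of at most one further row. Thus $X$ can be changed into a matrix with
parity matrix $Z'$ by altering at most $s+ms/2\leq d_0$ rows.

By (\ref{eqn:small}), one step of the $d_0$-row sampler takes $X$ to the
histogram $h'$ with probability at least $c_0n^{-d_0}$. This holds for every
$X$ with histogram $h$. Hence every function $F$ of the histogram satisfies
\begin{equation}
\pi(h)\bigl(F(h)-F(h')\bigr)^2\leq2c_0^{-1}n^{d_0}\,\cE_{d_0}(F).
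\label{eqn:edge}
\end{equation}
Let $h^*$ be a most probable histogram. For each feasible $h$, take the
sequence of Lemma \ref{lem:path}. By the Cauchy--Schwarz inequality,
\[
\pi(h)\bigl(F(h)-F(h^*)\bigr)^2\leq
k\,n^{C_1}\sum_{i<k}\pi(h_i)\bigl(F(h_i)-F(h_{i+1})\bigr)^2 .
\]
The number of histograms, and hence also $k$, is $n^{O(1)}$. Summing over $h$
and using (\ref{eqn:edge}), we obtain $\Var F\leq n^{O(1)}\cE_{d_0}(F)$. Lemma
\ref{lem:reduce} gives $\tau_{d_0}\leq n^{O(1)}$. In particular, $\cB_{d_0}$
connects every fiber. This proves (i), and also (ii) for $d\geq d_0$.

\medskip\noindent
{\it Step 2: if $2\leq d<d_0$ and $\cB_d$ is a Markov basis, then $\tau_d=O(1)$
for $n\leq d_0$.}
We may assume $n>d$. Suppose that $X^0,X^1\in\Omega$ agree outside a set $S$ of
$d$ rows, and let $Z^0,Z^1$ be their parity matrices. We show that a step of
the stationary sampler goes from $Z^0$ to $Z^1$ with probability bounded below
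in terms of $m$.

Condition on $Z=Z^0$. For a class $A$, let ${\cal G}_A$ be the event that the
parities of $Z^1$ in this class can be attained by changing only the entries in
$S\times A$, keeping the column sums. These events are independent. Choose $J$
so that a binomial variable with parameters $J$ and $2/d_0$ is less than $2d_0$
with probability at most $c_0/2$.

If $A$ has fewer than $J$ nonconstant columns, there are at most $2^{d_0J}$
possibilities for this class, and the one given by $X^0$ lies in ${\cal G}_A$.
So ${\cal G}_A$ has probability at least $2^{-d_0J}$.

Suppose that $A$ has at least $J$ nonconstant columns. Without the condition on
the parities, the columns are independent, and each of these is nonconstant on
$S$ with probability at least $2/d_0$. The condition has probability at least
$c_0$. Hence, with conditional probability at least $1/2$, at least $2d$
columns of $A$ are nonconstant on $S$. In that case we apply Lemma
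\ref{lem:flip}(ii) with $K=2$ to the rows in $S$. It shows that all parities on
$S$ with the correct total can be attained, so ${\cal G}_A$ holds.

The event $Z=Z^0$ has probability at least $c_0$, and $S$ is chosen with
probability at least $2^{-d_0}$. If all ${\cal G}_A$ hold, resampling $S$ gives
$Z^1$ with probability at least $c_0$. Multiplying these bounds gives the
required lower bound.

Since $\cB_d$ is a Markov basis, steps of this kind connect all the feasible
histograms, of which there are $O(1)$. It follows that
$(F(h)-F(h'))^2\leq O(1)\,\cE_d(F)$ for all feasible $h$ and $h'$. Thus
$\Var F\leq O(1)\,\cE_d(F)$, and Lemma \ref{lem:reduce} gives $\tau_d=O(1)$.

\medskip\noindent
{\it Step 3.}
Let $d$ be as in Step 2, let $n$ be arbitrary, and let $f$ be symmetric. For
each set $S$ of $\min(d_0,n)$ rows, apply Step 2 conditionally on the rows
outside $S$. Averaging over these rows and over $S$ gives
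$\cE_{d_0}(f)\leq O(1)\,\cE_d(f)$. By Step 1, $\tau_d\leq O(1)\,n^{O(1)}$.
Since $n\geq2$, the constant factor can be absorbed into the exponent.
\end{proof}

\subsection{Examples of slow convergence}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Take $b$ classes of two factors and $2b$ classes of three factors, and require
all $3b$ class parities to be equal. This is a regular design with $p=8b$ and
$q=3b-1$. Its runs are the cut vectors of the graph in which two vertices are
joined by $b$ paths of length two and $2b$ paths of length three (see
\cite{AHO}). This graph has no $K_4$ minor. By \cite{Engstrom}, the cut ideal
of such a graph is generated by quadrics, so $\cB_2$ is a Markov basis.

Let $n=3k$. Put $t_j=1$ in the classes of size two and $t_j=2k$ in the classes
of size three. Let $w$ be the number of rows whose common parity is odd. For a
class of size two, $N_A(0)=n$, $N_A(2)=2$, and no other value of $w$ is
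possible.

Consider a class of size three. If $w=0$, every row has exactly two ones, so
$N_A(0)=n!/k!^3$. If $w=2$, we count the matrices in which both odd rows are
$(111)$, one row is $(000)$, and the others have two ones. This gives
$N_A(2)\geq(n-2)!/(k-1)!^3$. Hence $N_A(2)/N_A(0)\geq n/27$, and
\[
\frac{\Pr(w=2)}{\Pr(w=0)}\geq
\binom n2\Bigl(\frac2n\Bigr)^b\Bigl(\frac n{27}\Bigr)^{2b}
\geq\Bigl(\frac{2n}{729}\Bigr)^b\geq1 .
\]

Given $w=0$, each class of size two has both of its ones in a single row, and
these $b$ rows are independent and uniform. When $w=2$, no row contains both
ones of such a class. Therefore a move in $\cB_d$ can lead from $w=0$ to $w=2$
only if at most $d$ of the $b$ rows are distinct. This has conditional
probability at most $\binom nd(d/n)^b$. For any chain as in the theorem, the
indicator of $\{w=0\}$ thus has Dirichlet form at most
$\Pr(w=0)\binom nd(d/n)^b$. Its variance is at least $\Pr(w=0)/2$, and the
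theorem follows.
\end{proof}

The next example shows that we cannot replace $\cB_d$ by a minimal Markov
basis, even for the half fraction.

\begin{example}
Let $p\geq4$ be even, and take the half fraction of runs with even sum. The
fiber with $n=2$ and $\Bt=(1,\ldots,1)$ consists of the $2^{p-2}$ pairs of
complementary runs, and $\pi$ is uniform. The $2$-row sampler reaches $\pi$ in
one step.

A minimal Markov basis connects this fiber by a tree, since a move on a cycle
would be redundant. The tree has a vertex whose removal leaves components of
probability at most $1/2$ each. Some union of these components has probability
between $1/4$ and $1/2$. The stationary flow out of this union enters the
removed vertex, so it is at most $2^{2-p}$. Hence every $\pi$-reversible chain
that uses only a minimal Markov basis has relaxation time at least
$\frac3{16}2^{p-2}$.
\end{example}

\section{Discussion}
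\label{sec:discussion}
We have shown that, for two-level designs with a fixed number of defining
relations and interaction effects, moves of bounded degree give a chain that
converges in polynomial time for all data. The chain can be run without listing
either the runs or the moves. Except for the half fraction, our proof gives
very large exponents, so Theorem \ref{thm:main} does not provide a practical
run length. The best exponent for $1/4$- and $1/8$-fractions remains to be
determined.

Theorem \ref{thm:main} concerns the Markov chain method. For fixed $m$, exact
sampling in polynomial time is also possible, by enumerating all histograms.
Indeed, let $K_t(k)$ be the coefficient of $u^t$ in $(1-u)^k(1+u)^{n-k}$.
Fourier inversion on $\{0,1\}^n$ gives
\[
N_A(w)=2^{-n}\sum_{k=0}^nK_k(w)\prod_{j\in A}K_{t_j}(k).
\]
The normalizing constant of (\ref{eqn:pi}) is
$\sum_h\prod_AN_A(w_A(h))/\prod_ch_c!$, where $w_A(h)$ is the number of rows
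that are odd on $A$. For the half fraction of runs with even sum, this is
$N_A(0)/n!$, an explicit expression for the constant left unevaluated in
\cite{Aoki}.

The assumption of two levels is used both in the three-row inequality and in
locating the zeros in Lemma \ref{lem:newton}. For regular designs with three or
more levels, the degree bound of \cite{MV} is still available, but we do not
know whether the relaxation time is polynomial in $n$ uniformly in $p$. Another
open problem is to decide which families of designs with growing $q$ have this
property. By Theorem \ref{thm:slow}, the degree of a Markov basis alone does
not decide it.

\end{document}
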